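\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\allowdisplaybreaks[4]

\begin{document}

\title{A Dyadic Iteration Approach to the Equivalence of ISS in $L^p$-norm,
$p\geq 2$, for Burgers' Equation and the Heat Equation with Boundary and
In-domain Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the boundary and in-domain disturbances for which the
viscous Burgers' equation on an interval, with Dirichlet boundary conditions,
is input-to-state stable (ISS) in $L^p$-norm, $2\leq p\leq\infty$. For any class
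of disturbances, Burgers' equation is globally ISS if and only if the heat
equation is. The disturbances need not be small or bounded, and they may be
distributions. The equivalence follows from an estimate in which they enter only
through $M$, the supremum in time of the $L^p$-norm of the response of the heat
equation. The transient term is linear in the initial state and decays at the
rate of the heat equation. For large $M$, the gain is of order $M^{p/(p-1)}$ if
$2\leq p<\infty$ and $M\log^2M$ if $p=\infty$. Both orders are optimal, and for
$1\leq p<2$ there is no ISS estimate in terms of $M$. As an application, global
ISS in $L^2$-norm is obtained for boundary disturbances that are uniformly
locally in $L^q$, $q>4$, or are derivatives of H\"older functions of exponent
larger than $3/4$.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) \cite{Sontag} bounds the state of a system by a
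decaying function of the initial state plus a function of the size of the
disturbances. For partial differential equations (PDEs), the strength of such a
bound depends on how this size is measured. A weaker norm covers more
disturbances and certifies more of them as harmless. A survey of the subject is
given in \cite{MP}.

For parabolic PDEs, ISS with respect to (w.r.t.) the amplitude of Dirichlet
disturbances has been obtained by spectral decomposition \cite{KK} and by
monotonicity \cite{MKK}. For linear systems one can go much further, since ISS
w.r.t. an input space amounts to exponential stability and admissibility
\cite{JNPS}. Some semi-linear systems are discussed from this viewpoint in
\cite{Sch}.

The standard nonlinear test case is Burgers' equation
$u_t-\mu u_{xx}+\nu uu_x=f$ with $u(0,t)=0$ and $u(1,t)=d(t)$. Combining a
splitting of the system with De~Giorgi iteration, Zheng and Zhu
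\cite[Theorem~8]{ZZ17}, \cite{ZZ19} proved ISS in $L^2$-norm, with decay rate
$\mu/2$, under the restriction
\begin{align}\label{small}
\sup|d|+\frac{4\sqrt2}{\mu}\sup|f|<\frac{\mu}{\nu}.
\end{align}
They also gave an estimate in terms of $\int_0^t\|f\|_{L^2}^2$ when
$\sup|d|<\mu/\nu$. Whether the restriction on the magnitude can be removed, for
bounded inputs or for another input space, was asked in
\cite[Open Problem~5.12]{MP}. Zheng and Zhu have since proved global ISS by means
of generalized Lyapunov functionals; see \cite[Section~1]{ZZ26} and reference
[68] there. These functionals truncate the state above the amplitude of the
Dirichlet data. Like De~Giorgi iteration and the maximum principle, they need a
bounded $d$, and they do not distinguish a short pulse or a fast oscillation from
a constant of the same height.

The present paper settles the question for all input spaces at once. Let $z$ be
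the response of the heat equation to the same disturbances, from zero initial
state. We prove that for every $K>1$ and almost every (a.e.) $t>0$,
\begin{align}\label{intro}
\|u(t)\|_{L^2}\leq Ke^{-\mu\pi^2t}\|u_0\|_{L^2}+M+C_K\frac{\nu}{\mu}M^2,
\qquad M=\operatorname*{ess\,sup}_{s<t}\|z(s)\|_{L^2}.
\end{align}
The only assumption on the disturbances is that $M$ is finite for each $t$, and
this is necessary for a solution that is locally bounded in $L^2$ to exist.
Analogous estimates hold in $L^p$-norm for $2<p\leq\infty$. Conversely, $z$ is
controlled by $u$, so for $p\geq2$ the two equations are ISS w.r.t. exactly the
same disturbances. We also show that the growth of the gain in $M$ is optimal for
each $p\in[2,\infty]$, and that no such estimate holds for $p<2$.

Subtracting the linear response is a standard device for stochastic equations
\cite{DDT}, including those with boundary noise \cite{ABL}. The usual energy
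estimate for $u-z$ grows exponentially in time. Long-time bounds are obtained in
that literature by using further properties of the noise, for example through a
damped stochastic convolution \cite{DJP}; see also \cite{Ji} for a priori
estimates under more singular noise. We are not aware of an earlier time-uniform
bound for large disturbances that depends on $M$ alone.

Our proof passes to the Hamilton--Jacobi equation for a primitive of $u-z$. We
compare its solution with the undisturbed flow on dyadic time intervals that
shrink to the final time, and obtain an inequality for the level sets of $u-z$.
The Hopf--Cole transformation \cite{Hopf,Cole}, Oleinik's one-sided bound
\cite{Ol}, and interpolation by truncation and $L^1$-contraction \cite{BS} are
classical ingredients. The principle that slopes gain only a controlled amount
per dyadic time scale is due, to our knowledge, to Khanin, Khmelev and
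Sobolevskii \cite{KKS}. They derived from it sharp logarithmic velocity bounds
for inviscid equations with bounded potentials.

Section~\ref{S2} collects estimates for two auxiliary equations.
Section~\ref{S3} formulates the problem and states the results. The ISS estimates
are proved and applied in Section~\ref{S4}, and their optimality is shown in
Section~\ref{S5}. Section~\ref{S6} concludes.

\section{Preliminaries}\label{S2}

We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$, $p'$ for the conjugate
exponent, $w_+=\max\{w,0\}$, and $\osc w=\max w-\min w$. Positive constants $C,c$
may change from line to line. They depend only on $p$ and on the parameters shown
as subscripts. \emph{Periodic} means $2$-periodic in $x$.

Let $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/(4t)}$. Convolution with $G_t$ is the
Dirichlet heat semigroup of $(0,1)$ on odd periodic functions, and the Neumann
one on even periodic functions. For functions of either kind,
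\begin{align}\label{smooth}
\|\partial_x^jG_t*w\|_q\leq Ct^{-\frac j2-\frac12(\frac1r-\frac1q)}\|w\|_r,
\qquad 0<t\leq1,\quad j=0,1,\quad 1\leq r\leq q\leq\infty .
\end{align}
Using Fourier series for $t\geq1$, we get for all $t>0$ and $p\in[2,\infty]$
\begin{align}\label{decay}
\|G_t*w\|_p\leq Ce^{-\pi^2t}\|w\|_p\quad(w\text{ odd}),\qquad
\|\partial_xG_t*w\|_p\leq\kappa(t)\|w\|_{p/2}\quad(w\text{ even}),
\end{align}
where $\kappa(t)=C(1+t^{-3/4})e^{-\pi^2t}$.

\subsection{The Hopf--Cole semigroup}

For $a>0$ and a smooth, even, periodic function $W$, set
\begin{align*}
S^a_\tau W=-\frac1a\log\big(G_\tau*e^{-aW}\big),\qquad S_0^aW=W,\qquad
S_\tau=S^1_\tau .
\end{align*}
Then $Y=S^a_\tau W$ solves $Y_\tau-Y_{xx}+aY_x^2=0$. Let $\A(L,h)$ be the set of
smooth, even, periodic functions $W$ such that
\begin{align*}
|W(x)-W(y)|\leq L|x-y|+h,\qquad\forall x,y\in\mathbb R .
\end{align*}
The length scale associated with slope $L$ and time $\tau$ is
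$\ell(L,\tau)=L\tau+\sqrt\tau$.

\begin{lemma}\label{HC}
Let $W$ be smooth, even and periodic, $\tau>0$, and $|a-1|\leq\frac12$. Then
\begin{itemize}
\item[(i)] $\osc S_\tau W\leq1/(4\tau)$ and
$\|S^a_\tau W-S_\tau W\|_\infty\leq C|a-1|\osc W$.
\end{itemize}
If $W\in\A(L,\eta L\ell)$ with $L>0$, $\ell=\ell(L,\tau)$ and $0<\eta\leq1$, then
also
\begin{itemize}
\item[(ii)] $\|S^a_\tau W-S_\tau W\|_\infty\leq C|a-1|L\ell$;
\item[(iii)] $(S_\tau W)''\leq CL/\ell$ and $\|(S_\tau W)''\|_1\leq CL/\ell$;
\item[(iv)] $\|(S_\tau W)'\|_\infty\leq L(1+C_0\sqrt\eta)$, with an absolute
constant $C_0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $Y=S_\tau W$. The function
$e^{-Y(x)+x^2/(4\tau)}=\int_{\mathbb R}e^{xy/(2\tau)}G_\tau(y)e^{-W(y)}\dd y$ is
log-convex, so $Y''\leq1/(2\tau)$. Every point is within distance $1$ of a
minimum point of $Y$. Hence $\osc Y\leq1/(4\tau)$.

Fix $x$ and subtract a constant from $W$ so that $W(x)=0$. The function
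$\Lambda(a)=\log(G_\tau*e^{-aW})(x)$ is convex. Its Lipschitz constant on
$[\frac12,\frac32]$ is therefore at most $4\max_{[0,2]}|\Lambda|$, and
\begin{align*}
|S^a_\tau W(x)-Y(x)|=\Big|\frac{\Lambda(a)}a-\Lambda(1)\Big|
\leq C|a-1|\max_{[0,2]}|\Lambda|\leq C|a-1|\log\big(G_\tau*e^{2|W|}\big)(x).
\end{align*}
The lower bound on $\Lambda$ used here follows from
$(G_\tau*e^{-aW})(G_\tau*e^{aW})\geq1$. The last logarithm is at most $2\osc W$,
which completes (i). If $W\in\A(L,L\ell)$, it is at most $6L\ell$, because
$\int G_\tau(y)e^{2L|y|}\dd y=e^{4L^2\tau}(1+\operatorname{erf}(2L\sqrt\tau))
\leq e^{4L\ell}$. This gives (ii).

If $L\sqrt\tau\geq1$, then $\ell\leq2L\tau$ and $Y''\leq1/(2\tau)\leq L/\ell$.
If $L\sqrt\tau<1$, then $\ell\leq2\sqrt\tau$. With $\xi=|x-y|/\sqrt\tau$ we have
\begin{align*}
|W(y)|\leq L\sqrt\tau(2+\xi),\qquad
|e^{-W(y)}-1|\leq L\sqrt\tau(2+\xi)e^{2+\xi}.
\end{align*}
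Thus $\phi=G_\tau*e^{-W}$ satisfies $\phi(x)\geq c$, $|\phi'(x)|\leq CL$ and
$|\phi''(x)|\leq CL/\sqrt\tau$. It follows that
$Y''=(\phi'/\phi)^2-\phi''/\phi\leq CL/\ell$. Since $Y'(0)=Y'(1)=0$, we have
$\|Y''\|_1=2\int_0^1(Y'')_+$, and (iii) follows.

Finally, $S_\tau$ preserves order and commutes with translations and with the
addition of constants. So $Y\in\A(L,\eta L\ell)$. For $r>0$ and a suitable sign,
(iii) gives
\begin{align*}
-Lr-\eta L\ell\leq Y(x\pm r)-Y(x)\leq-|Y'(x)|r+CLr^2/\ell .
\end{align*}
The choice $r=\sqrt\eta\,\ell$ proves (iv).
\end{IEEEproof}

\subsection{Preliminary inequalities}

Taylor's formula gives $\|w'\|_1\leq\frac2r\|w\|_1+\frac r2\|w''\|_1$ for smooth,
even, periodic $w$ and all $r>0$. This yields the Landau--Kolmogorov inequality
\begin{align}\label{LK}
\|w'\|_1^2\leq4\|w\|_1\|w''\|_1 .
\end{align}
The next lemma will bound the effect of a disturbance over a short time. The
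extra factor $\ell^\delta$ in its second estimate makes the iteration summable.

\begin{lemma}\label{corr}
Let $2\leq p<\infty$, $\delta=2/(3p-4)$, $N>0$, $0<\tau\leq1$ and
$\ell=\ell(N,\tau)$. Let $g\geq0$ be smooth, even and periodic, with
$\|g(t)\|_{p/2}\leq N^{2/p'}$ on $[0,\tau]$. Then the periodic solution of
$\Psi_t-\Psi_{xx}=\Psi_x^2+g$, $\Psi(0)=0$, is nonnegative, and
\begin{align*}
\|\Psi(\tau)\|_\infty\leq CN\ell,\qquad\|\Psi(\tau)\|_1\leq CN\ell^{1+\delta}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
The function $\psi=e^\Psi$ solves $\psi_t=\psi_{xx}+g\psi$, $\psi(0)=1$. Hence
$\Psi$ exists and is smooth, even and nonnegative.

\emph{Case $p=2$.} Here $\|g(t)\|_1\leq N$ and $\delta=1$. By \eqref{smooth},
$\|\psi(t)\|_\infty\leq1+CN\int_0^t(t-s)^{-1/2}\|\psi(s)\|_\infty\dd s$.
Iterating, and summing even and odd terms separately, we get with $y=CN\sqrt\tau$
\begin{align*}
\|\psi(\tau)\|_\infty\leq\sum_{j\geq0}\frac{y^j}{(j/2)!}\leq(1+2y)e^{y^2}.
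\end{align*}
Thus $\Psi(\tau)\leq2y+y^2\leq CN\ell$.

Next, let $\zeta_t-\zeta_{xx}+N^2\zeta=g$, $\zeta(0)=0$. Duhamel's formula and
\eqref{smooth} give $\|\zeta(\tau)\|_1\leq N\tau$ and
\begin{align*}
\|\zeta(t)\|_q\leq CN^{-1/q},\qquad\|\zeta_x(t)\|_q\leq CN^{1-1/q},\qquad
q=1,2,4 .
\end{align*}
So $g_1=N^2\zeta+2\zeta_x^2$ satisfies $\|g_1\|_1\leq CN$ and
$\|g_1\|_2^2\leq CN^3$. Let $\Theta_t-\Theta_{xx}=2\Theta_x^2+g_1$,
$\Theta(0)=0$. Then $\zeta+\Theta$ is a supersolution of the equation for $\Psi$,
so $\Psi\leq\zeta+\Theta$. Since $\Theta_x=0$ at $x=0,1$,
\begin{align*}
\frac12\frac{\mathrm d}{\mathrm dt}\|\Theta_x\|_2^2
=-\|\Theta_{xx}\|_2^2-\int_0^1g_1\Theta_{xx}\dd x\leq CN^3,\qquad
\frac{\mathrm d}{\mathrm dt}\int_0^1\Theta\dd x\leq2\|\Theta_x\|_2^2+CN .
\end{align*}
Therefore $\|\Psi(\tau)\|_1\leq C(N^3\tau^2+N\tau)\leq CN\ell^2$.

\emph{Case $p>2$.} Let $\theta\in(0,1]$ and $g_2=g\,\chi(g/(\theta N)^2)$, where
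$\chi$ is smooth, $0\leq\chi\leq1$, $\chi=0$ on $[0,1]$ and $\chi=1$ on
$[2,\infty)$. Then
\begin{align*}
g\leq2\theta^2N^2+g_2,\qquad
\|g_2\|_1\leq(\theta N)^{2-p}\int_0^1g^{p/2}\dd x\leq\theta^{2-p}N .
\end{align*}
By comparison, $\Psi\leq2\theta^2N^2t+\Psi_2$, where $\Psi_2$ is the solution
with source $g_2$. The first case with $\theta=1$ gives the $L^\infty$ bound, and
hence also the $L^1$ bound if $\ell\geq1$. If $\ell<1$, it gives
$\|\Psi(\tau)\|_1\leq2\theta^2N\ell+C\theta^{6-3p}N\ell^2$, and we take
$\theta=\ell^{1/(3p-4)}$.
\end{IEEEproof}

\section{Problem Formulation and Main Results}\label{S3}

\subsection{Problem formulation and well-posedness analysis}

For constants $\mu,\nu>0$, consider Burgers' equation
\begin{subequations}\label{B}
\begin{align}
&u_t-\mu u_{xx}+\nu uu_x=f\quad\text{in }Q=(0,1)\times(0,\infty),\\
&u(0,t)=d_0(t),\quad u(1,t)=d_1(t),\quad u(x,0)=u_0(x).
\end{align}
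\end{subequations}
The setting of \cite{ZZ17,ZZ19} is $d_0=0$. By the \emph{heat equation} we mean
\eqref{B} with $\nu=0$.

Let $\mathcal T$ be the space of $\varphi\in C^\infty(\overline Q)$ that vanish
at $x=0,1$ and for large $t$. A \emph{disturbance} is a linear functional
$\mathbf d$ on $\mathcal T$. Locally integrable data $(f,d_0,d_1)$ define the
disturbance
\begin{align*}
\langle\mathbf d,\varphi\rangle=\iint_Qf\varphi\dd x\dd t
+\mu\int_0^\infty\big(d_0(t)\varphi_x(0,t)-d_1(t)\varphi_x(1,t)\big)\dd t .
\end{align*}
Let $X_p$ be the space of measurable functions $w$ on $Q$ for which
$|w|_{p,t}=\operatorname{ess\,sup}_{s<t}\|w(s)\|_p$ is finite for every $t>0$. A
\emph{solution} of \eqref{B} is a function $u\in X_2$ such that
\begin{align*}
-\iint_Q\Big(u(\varphi_t+\mu\varphi_{xx})+\frac\nu2u^2\varphi_x\Big)\dd x\dd t
=\int_0^1u_0\varphi(\cdot,0)\dd x+\langle\mathbf d,\varphi\rangle,
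\qquad\forall\varphi\in\mathcal T .
\end{align*}
Classical solutions are solutions in this sense.

The \emph{linear response} to $\mathbf d$ is the solution $z$ of the heat
equation with $u_0=0$, if it exists. Testing with $\theta(t)\sin n\pi x$ shows
that it is unique. We call $\mathbf d$ \emph{$p$-admissible} if $z$ exists and
belongs to $X_p$, and we set
\begin{align*}
M_p(t)=|z|_{p,t}.
\end{align*}

The substitution $u\mapsto\frac{\nu}{2\mu}u(x,t/\mu)$, applied to $z$ as well,
reduces \eqref{B} to the case $\mu=1$, $\nu=2$. All proofs are written in this
normalization. We split $u=z+v$, where
\begin{align}\label{v}
v_t-v_{xx}+\big((v+z)^2\big)_x=0,\qquad v(0,t)=v(1,t)=0,\qquad v(\cdot,0)=u_0 .
\end{align}
Extend $u_0$, $v$ and $z$ as odd periodic functions. For $v,z\in X_2$, the weak
form of \eqref{v} is equivalent to
\begin{align}\label{mild}
v(t)=G_t*u_0-\int_0^t\partial_xG_{t-s}*(v+z)^2(s)\dd s .
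\end{align}
Indeed, by \eqref{decay} and approximation of the data, the right-hand side
solves the linear problem with source $-((v+z)^2)_x$, and that problem has only
one solution. We call $(u_0,z)$ \emph{regular} if both extensions are smooth.

\begin{proposition}\label{WP}
\begin{itemize}
\item[(i)] Let $v$ and $\tilde v$ solve \eqref{mild} on $(0,T)$ with data
$(u_0,z)$ and $(\tilde u_0,\tilde z)$. If $v,\tilde v,z,\tilde z$ are bounded by
$A$ in $|\cdot|_{2,T}$, then
\begin{align*}
|v-\tilde v|_{2,T}\leq C_{A,T}\big(\|u_0-\tilde u_0\|_2
+\|z-\tilde z\|_{L^8(0,T;L^2)}\big).
\end{align*}
\item[(ii)] For regular data, \eqref{v} has a global smooth solution $v=V_x$,
where $V$ is even and periodic and
\begin{align}\label{HJ}
V_t-V_{xx}+(V_x+z)^2=0,\qquad V(x,0)=\int_0^xu_0(y)\dd y .
\end{align}
Two such solutions with the same $z$ satisfy
$\|v(t)-\tilde v(t)\|_1\leq\|u_0-\tilde u_0\|_1$.
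\end{itemize}
\end{proposition}

\begin{IEEEproof}
(i) By \eqref{decay}, $y=\|v-\tilde v\|_2$ satisfies
$y(t)\leq\|u_0-\tilde u_0\|_2+4A\int_0^t\kappa(t-s)(y+\|z-\tilde z\|_2)\dd s$.
Since $\kappa\in L^{8/7}(0,\infty)$, H\"older's inequality and Gronwall's
inequality for $y^8$ give the claim.

(ii) Take $V=-\log\phi$, where $\phi>0$ is the periodic solution of the linear
equation $\phi_t=\phi_{xx}-2z\phi_x+z^2\phi$ with $\phi(0)=e^{-V(0)}$. The
difference $w=v-\tilde v$ solves $w_t-w_{xx}+((v+\tilde v+2z)w)_x=0$. The
periodic flow of this linear equation preserves positivity and mass, so it is an
$L^1$-contraction.
\end{IEEEproof}

\subsection{Main results}

The comparison classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning
\cite{MP}. An \emph{input class} is any set $\mathcal D$ of disturbances together
with a size $|\mathbf d|_t\in[0,\infty)$, defined for $\mathbf d\in\mathcal D$
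and $t>0$, that is nondecreasing in $t$. The size may be independent of $t$, and
it need not be a norm. In particular, integral sizes of the kind used in integral
ISS are included.

\begin{definition}
Let $p\in[2,\infty]$. System \eqref{B}, or the heat equation, is ISS in
$L^p$-norm w.r.t. $\mathcal D$ if there are $\beta\in\mathcal{KL}$ and
$\gamma\in\mathcal K$ such that, for all $u_0\in L^p(0,1)$ and
$\mathbf d\in\mathcal D$, it has a solution $u\in X_p$ with
\begin{align*}
\|u(t)\|_p\leq\beta(\|u_0\|_p,t)+\gamma(|\mathbf d|_t)\quad\text{for a.e. }t>0 .
\end{align*}
\end{definition}

Define $\Gamma_p\in\mathcal K$ by
\begin{align*}
\Gamma_p(r)=\begin{cases}
r^2,&0\leq r\leq1,\\
r^{p/(p-1)},&r>1,\ 2\leq p<\infty,\\
r(1+\log r)^2,&r>1,\ p=\infty .
\end{cases}
\end{align*}

\begin{theorem}\label{main}
Let $p\in[2,\infty]$. There are constants $K$ and $C$, depending only on $p$,
with the following property. For all $\mu,\nu>0$, every $u_0\in L^p(0,1)$ and
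every $p$-admissible disturbance, System \eqref{B} has a unique solution $u$. It
satisfies $u\in X_p$, $u-z\in C([0,\infty);L^2(0,1))$, and
\begin{align}\label{est}
\|(u-z)(t)\|_p\leq Ke^{-\mu\pi^2t}\|u_0\|_p
+C\frac\mu\nu\,\Gamma_p\Big(\frac\nu\mu M_p(t)\Big),\qquad\forall t>0 .
\end{align}
Consequently, for a.e. $t>0$,
\begin{align}\label{ISS}
\|u(t)\|_p\leq Ke^{-\mu\pi^2t}\|u_0\|_p+M_p(t)
+C\frac\mu\nu\,\Gamma_p\Big(\frac\nu\mu M_p(t)\Big).
\end{align}
If $p=2$, then $K$ can be any number larger than $1$, with $C$ depending on $K$.
\end{theorem}

\begin{theorem}\label{equiv}
Let $p\in[2,\infty]$ and $\mu,\nu>0$, and let $\mathcal D$ be any input class.
System \eqref{B} is ISS in $L^p$-norm w.r.t. $\mathcal D$ if and only if the heat
equation is. In that case one can take $\beta(r,t)=Ke^{-\mu\pi^2t}r$.
\end{theorem}

\begin{theorem}\label{sharp}
Let $p\in[1,\infty]$ and $\mu,\nu>0$. Suppose that $\beta\in\mathcal{KL}$ and
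$\gamma\in\mathcal K$ are such that every smooth solution of \eqref{B} with
$d_0=0$ satisfies
\begin{align}\label{hyp}
\|u(t)\|_p\leq\beta(\|u_0\|_p,t)+\gamma(M_p(t)),\qquad\forall t>0 .
\end{align}
Then $p\geq2$, and $\gamma(r)\geq c\frac\mu\nu\Gamma_p(\frac\nu\mu r)$ for all
$r\geq C\mu/\nu$, where $c,C>0$ depend only on $p$.
\end{theorem}

\begin{remark}
The rate $\mu\pi^2$ cannot be improved. This is shown by the undisturbed solution
$u=-\frac{2\mu}\nu\partial_x\log(2+e^{-\mu\pi^2t}\cos\pi x)$.
\end{remark}

\begin{remark}
Let $D(t)=\sup_{s\leq t}\max\{|d_0(s)|,|d_1(s)|\}$. The maximum principle and
Duhamel's formula give
\begin{align*}
M_\infty(t)\leq D(t)+\frac1{8\mu}\sup_{s\leq t}\|f(s)\|_\infty,\qquad
M_2(t)\leq D(t)+\Big(\frac1{2\mu\pi^2}\int_0^t\|f(s)\|_2^2\dd s\Big)^{1/2}.
\end{align*}
Since $M_2\leq M_\infty$, Theorem~\ref{main} contains both stability properties
of \cite[Theorem~8]{ZZ17}, without \eqref{small} or any other smallness
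condition. Unlike the constants there, our $C$ is not computed.
Theorem~\ref{sharp} concerns gains that are functions of $M_p$. For a stronger
norm, such as the amplitude, the gain may grow more slowly.
\end{remark}

\section{ISS Properties for Burgers' Equation}\label{S4}

\subsection{Estimates for the nonlinear subsystem}

In this subsection the data are regular, and $v=V_x$ is the solution in
Proposition~\ref{WP}(ii). We fix $p\in[2,\infty]$ and $T>0$, put $M=M_p(T)$, and
let $H$ be any number such that
\begin{align}\label{H}
H\geq\max\{1,M^{p'}\}.
\end{align}
Set
\begin{align*}
\Phi(H)&=H,&\rho(L,\tau)&=(H/L)^{1/4},&&\text{if }p<\infty,\\
\Phi(H)&=H(1+\log H)^2,&\rho(L,\tau)&=H\big(L^2+L/\sqrt\tau\big)^{-1/2},
&&\text{if }p=\infty .
\end{align*}
In both cases $\rho$ is nonincreasing in $L$ and nondecreasing in $\tau$, and
\begin{align}\label{rho}
\rho(L,\tau)\leq(H/L)^{1/4},\qquad
\rho(L,\tau)L\ell(L,\tau)\geq H^2\tau,\qquad\forall L\geq H .
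\end{align}

The first result compares the disturbed and undisturbed flows over one time step.

\begin{lemma}\label{step}
Let $0<\tau\leq1/H$ and $0\leq s\leq\sigma\leq s+\tau\leq T$, and put
$E=S_{s+\tau-\sigma}V(\sigma)-S_\tau V(s)$.
\begin{itemize}
\item[(i)] $\|E\|_\infty\leq\frac18\osc V(s)+CH$.
\item[(ii)] If $L\geq H$, $\ell=\ell(L,\tau)$ and $V(s)\in\A(L,L\ell)$, then
$\|E\|_\infty\leq C\rho(L,\tau)L\ell$. If moreover $p<\infty$, then
$\|E\|_1\leq CL\ell^{1+\delta/6}$, with $\delta$ as in Lemma~\ref{corr}.
\end{itemize}
\end{lemma}

Iterating it gives a level-set estimate.

\begin{proposition}\label{iter}
For each $\eps\in(0,1]$ there is $C_*\geq1$, depending only on $p$ and $\eps$,
such that the following holds. If $0<\tau\leq\min\{T,1/H\}$,
$\lambda\geq C_*\Phi(H)$ and $V(T-\tau)\in\A(\lambda,H^2\tau)$, then
\begin{align*}
\int_0^1\big(|v(x,T)|-(1+\eps)\lambda\big)_+\dd x
&\leq C_\eps He^{-c_\eps(\lambda/H)^{1/8}}&&\text{if }p<\infty,\\
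\|v(T)\|_\infty&\leq(1+\eps)\lambda&&\text{if }p=\infty .
\end{align*}
\end{proposition}

From this we obtain a bound for short times and a bound that is independent of
the initial state. Bounds of the second kind are known for stochastic PDEs as
``coming down from infinity'' (see, e.g., \cite{MW}).

\begin{proposition}\label{two}
\begin{itemize}
\item[(i)] If $T\leq1/H$ and $\eps\in(0,1]$, then
$\|v(T)\|_p\leq(1+\eps)\|u_0\|_p+C_\eps\Phi(H)$.
\item[(ii)] For every $T>0$, $\|v(T)\|_p\leq C\Phi(H+1/T)$.
\end{itemize}
\end{proposition}

Small disturbances are treated by perturbation.

\begin{proposition}\label{pert}
For all $R,\eps>0$ there are $m_R,K_R,C_{R,\eps}>0$, with $K_R=1$ if $p=2$, such
that $\|u_0\|_p\leq R$ and $M\leq m_R$ imply
\begin{align*}
\|v(T)\|_p\leq(K_R+\eps)e^{-\pi^2T}\|u_0\|_p+C_{R,\eps}M^2 .
\end{align*}
\end{proposition}

\begin{IEEEproof}[Proof of Lemma~\ref{step}]
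Translate time so that $s=0$, and let $\eps\in(0,\frac12]$. We first construct
$P\geq0$ with $P(0)=0$ and
\begin{align}\label{P}
P_t-P_{xx}\geq\frac3\eps(P_x^2+z^2).
\end{align}
If $p=\infty$, take $P=3H^2t/\eps$. If $p<\infty$, take $P=\eps\Psi/3$, where
$\Psi$ is given by Lemma~\ref{corr} with $g=9z^2/\eps^2$. Since $2/p'\geq1$, that
lemma applies with $N=9H/\eps^2$. Using $\ell(N,\tau)\leq9\eps^{-2}\ell(H,\tau)$
and $\delta\leq1$, we obtain
\begin{align}\label{Pb}
\|P(\tau)\|_\infty\leq C\eps^{-3}H\ell(H,\tau)\quad(p\leq\infty),\qquad
\|P(\tau)\|_1\leq C\eps^{-5}H\ell(H,\tau)^{1+\delta}\quad(p<\infty).
\end{align}

For real numbers $a,b_1,b_2$, Young's inequality gives
\begin{align*}
(1-\eps)a^2-\frac3\eps(b_1^2+b_2^2)\leq(a+b_1+b_2)^2
\leq(1+\eps)a^2+\frac3\eps(b_1^2+b_2^2).
\end{align*}
Together with \eqref{P}, this shows that $S^{1+\eps}_tV(0)-P$ is a subsolution
and $S^{1-\eps}_tV(0)+P$ is a supersolution of the equation in \eqref{HJ}. The
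same is true for that equation with $z$ replaced by $0$. Apply the comparison
principle to the first equation on $[0,\sigma]$ and to the second on
$[\sigma,\tau]$. This yields
\begin{align*}
S^{1+\eps}_\tau V(0)-P(\tau)\leq S_{\tau-\sigma}V(\sigma)
\leq S^{1-\eps}_\tau V(0)+P(\tau),
\end{align*}
and hence, pointwise,
\begin{align}\label{E}
|E|\leq\max_\pm\big\|S^{1\pm\eps}_\tau V(0)-S_\tau V(0)\big\|_\infty+P(\tau).
\end{align}
As $\ell(H,\tau)\leq2$, part (i) follows from Lemma~\ref{HC}(i) and \eqref{Pb}
with a fixed small $\eps$.

In part (ii), the first term in \eqref{E} is at most $C\eps L\ell$ by
Lemma~\ref{HC}(ii). Write $\rho=\rho(L,\tau)\leq1$. If $p<\infty$, then
$P(\tau)\leq C\eps^{-3}\rho^4L\ell$ by \eqref{Pb}. If $p=\infty$, then
$P(\tau)=3\eps^{-1}\rho^2L\ell$. In both cases $\eps=\rho/2$ gives the $L^\infty$
bound. This implies the $L^1$ bound when $\ell\geq1$. When $\ell<1$, we use
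$\|E\|_1\leq CL\ell(\eps+\eps^{-5}\ell^\delta)$ with $\eps=\ell^{\delta/6}/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{iter}]
Put $y=\lambda/H$, $\tau_k=2^{-k}\tau$ and $t_k=T-\tau_k$. Let $C_1\geq2$ be at
least four times the constant in Lemma~\ref{step}(ii), and define
\begin{align*}
\eta_k=C_1\rho(\lambda,\tau_k),\qquad L_0=\lambda,\qquad
L_{k+1}=L_k(1+C_0\sqrt{\eta_k}),\qquad\ell_k=\ell(L_k,\tau_k).
\end{align*}
By \eqref{rho}, $\eta_k\leq1$ for all $k$ if $C_*\geq C_1^4$. We claim that
\begin{align}\label{ind}
V(t_k)\in\A\big(L_k,\tfrac12\eta_kL_k\ell_k\big),\qquad\forall k\geq0 .
\end{align}
For $k=0$ this follows from the hypothesis and \eqref{rho}. Suppose that it holds
for some $k$. Since $\frac12\ell_k\leq\ell(L_k,\tau_{k+1})$, both
Lemma~\ref{HC}(iv) and Lemma~\ref{step}(ii) apply on $[t_k,t_{k+1}]$, an interval
of length $\tau_{k+1}$. They give $V(t_{k+1})=S_{\tau_{k+1}}V(t_k)+E$, where the
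first term is $L_{k+1}$-Lipschitz and
\begin{align*}
2\|E\|_\infty\leq\tfrac12C_1\rho(L_k,\tau_{k+1})L_k\ell(L_k,\tau_{k+1})
\leq\tfrac12\eta_{k+1}L_{k+1}\ell_{k+1}.
\end{align*}
This proves \eqref{ind}.

Let $W_k=S_{\tau_k}V(t_k)$, which is the value that $V(T)$ would take if $z$ were
switched off at time $t_k$. By \eqref{ind} and Lemma~\ref{HC},
\begin{align}\label{Wk}
\|W_k'\|_\infty\leq L_{k+1},\qquad\|W_k''\|_1\leq CL_k/\ell_k .
\end{align}
Since $V$ is smooth,
$W_k'=\big(G_{\tau_k}*(ve^{-V})(t_k)\big)/\big(G_{\tau_k}*e^{-V(t_k)}\big)$
converges uniformly to $v(T)$.

\emph{Case $p=\infty$.} As $\tau\leq1$, we have
$\eta_k\leq C_1y^{-1}\min\{1,(\lambda^22^{-k})^{1/4}\}$. Using
$y\geq C_*(1+\log H)^2$, we get
\begin{align*}
\sum_{k\geq0}\sqrt{\eta_k}\leq Cy^{-1/2}(1+\log\lambda)
\leq C\big(C_*^{-1/2}+y^{-1/2}\log y\big).
\end{align*}
For $C_*$ large this is at most $C_0^{-1}\log(1+\eps)$. Then
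$L_k\leq(1+\eps)\lambda$ for all $k$, and \eqref{Wk} gives the claim.

\emph{Case $p<\infty$.} Now $L_k=\lambda b^k$ with $b=1+C_0\sqrt{C_1}\,y^{-1/8}$.
Put $\theta=\delta/12$, and take $C_*$ so large that
$b\leq\min\{1+\eps,2^{\theta/8}\}$. Lemma~\ref{step}(ii) on $[t_k,T]$, with
$\sigma=t_{k+1}$, gives
\begin{align*}
\|W_{k+1}-W_k\|_1\leq CL_k\ell_k^{1+2\theta}.
\end{align*}
Since $L_{k+1}\leq2L_k$ and $\ell_{k+1}\geq\ell_k/2$, \eqref{Wk} gives
$\|W_{k+1}''-W_k''\|_1\leq CL_k/\ell_k$. Moreover,
$\ell_k\leq b^k2^{-k/2}(\lambda\tau+\sqrt\tau)\leq2yb^k2^{-k/2}$. By \eqref{LK},
\begin{align*}
\|W_{k+1}'-W_k'\|_1\leq CL_k\ell_k^{\theta}\leq CHy^2b^{2k}2^{-k\theta/2}
\leq CHy^22^{-k\theta/4}.
\end{align*}
Summing, we get $\|v(T)-W_k'\|_1\leq CHy^22^{-k\theta/4}$ for every $k$. Choose
the largest $k\geq0$ with $b^{k+1}\leq1+\eps$. Then $|W_k'|\leq(1+\eps)\lambda$
and $k+2>\log(1+\eps)/\log b\geq c_\eps y^{1/8}$. The claim follows after
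absorbing $y^2$ into the exponential.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{two}]
(i) If $p=\infty$, apply Proposition~\ref{iter} with $\tau=T$ and
$\lambda=\max\{\|u_0\|_\infty,C_*\Phi(H)\}$.

Let $p<\infty$ and $\lambda\geq\lambda_0:=C_*H$. There are functions
$\tilde u_0\in C_c^\infty(0,1)$ with $|\tilde u_0|\leq\lambda$ for which
$\|u_0-\tilde u_0\|_1$ is arbitrarily close to $\int_0^1(|u_0|-\lambda)_+$.
Proposition~\ref{iter} with $\tau=T$ applies to the solution with data
$(\tilde u_0,z)$. By the $L^1$-contraction,
\begin{align}\label{level}
\int_0^1\big(|v(T)|-(1+\eps)\lambda\big)_+\dd x
\leq\int_0^1(|u_0|-\lambda)_+\dd x+C_\eps He^{-c_\eps(\lambda/H)^{1/8}} .
\end{align}
The left-hand side is at least $\int_0^1(w-\lambda)_+$, where
$w=|v(T)|/(1+\eps)$. Multiply by $p(p-1)(\lambda-\lambda_0)^{p-2}$ and integrate
over $\lambda>\lambda_0$. We obtain
\begin{align*}
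\|(w-\lambda_0)_+\|_p^p\leq\|(|u_0|-\lambda_0)_+\|_p^p+C_\eps H^p .
\end{align*}
Hence $\|w\|_p\leq\|u_0\|_p+C_\eps H$, which gives (i).

(ii) Let $o(t)=\osc V(t)$. Lemma~\ref{HC}(i) and Lemma~\ref{step}(i), with
$\sigma=s+\tau$, give
\begin{align*}
o(s+\tau)\leq\tfrac14o(s)+C/\tau\qquad\text{whenever }0<\tau\leq1/H,\quad
0\leq s\leq T-\tau .
\end{align*}
For $t\in(0,T]$, take $\tau=\min\{t,1/H\}$ and $s_j=t-\tau+2^{-j}\tau$. Then
$o(s_j)\leq\frac14o(s_{j+1})+C2^{j}/\tau$. Since $o$ is bounded on $[0,T]$,
iteration yields
\begin{align*}
o(t)\leq C_2(H+1/t),\qquad 0<t\leq T,
\end{align*}
with $C_2\geq1$ depending only on $p$. Put $H_1=C_2(H+2/T)$ and
$\tau=1/H_1\leq T/2$. Then $H_1$ satisfies \eqref{H}, and
$o(T-\tau)\leq H_1=H_1^2\tau$. So Proposition~\ref{iter} applies with $H_1$ in
place of $H$, with $\eps=1$, and with every $\lambda\geq C_*\Phi(H_1)$. For
$p=\infty$ this gives $\|v(T)\|_p\leq C\Phi(H_1)$ directly. For $p<\infty$ it
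gives \eqref{level}, for $H_1$, without the term in $u_0$, and the same
integration leads to the same bound. Finally, $\Phi(H_1)\leq C\Phi(H+1/T)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pert}]
The solution with data $(u_0,0)$ is
$\bar v(t)=\big(G_t*(u_0e^{-V(0)})\big)/\big(G_t*e^{-V(0)}\big)$. Since
$\osc V(0)\leq R$, \eqref{decay} gives
$\|\bar v(t)\|_p\leq K_Re^{-\pi^2t}\|u_0\|_p$ with $K_R=Ce^R$. If $p=2$, the
energy identity and Poincar\'e's inequality give this with $K_R=1$.

Let $w=v-\bar v$ and $Y(t)=M+\max_{s\leq t}\|w(s)\|_p$. We have
$(v+z)^2-\bar v^2=(2\bar v+w+z)(w+z)$. Thus \eqref{mild} and \eqref{decay} imply,
for $t\leq T$,
\begin{align}\label{w}
\|w(t)\|_p\leq\int_0^t\kappa(t-s)\big(2K_R\|u_0\|_pe^{-\pi^2s}+Y(s)\big)Y(s)\dd s .
\end{align}
Write $\kappa=\kappa_1+\kappa_2$ with $\kappa_1,\kappa_2\geq0$,
$2K_RR\|\kappa_1\|_{L^1}\leq\frac14$, and $\kappa_2$ bounded. As long as
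$Y(t)\leq1/(4\|\kappa\|_{L^1})$, we get
\begin{align*}
Y(t)\leq M+\tfrac12Y(t)+C_R\int_0^te^{-\pi^2s}Y(s)\dd s ,
\end{align*}
and so $Y(t)\leq C_RM$ by Gronwall's inequality. If $m_R$ is small enough,
continuity extends this bound to $[0,T]$. Inserting it into \eqref{w} gives
\begin{align*}
\|w(T)\|_p\leq C_RM(1+T)e^{-\pi^2T}\|u_0\|_p+C_RM^2 .
\end{align*}
To conclude, use $C_RM(1+T)\leq\eps+C_{R,\eps}M^2(1+T)^2$ and the boundedness of
$(1+T)^2e^{-\pi^2T}$.
\end{IEEEproof}

\subsection{Proof of the ISS properties (Theorems~\ref{main} and~\ref{equiv})}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Fix $T>0$ and $K>1$, and put $M=M_p(T)$. In Steps 1 and 2 the data are regular.

\emph{Step 1: $M$ bounded away from zero.} Take $H=\max\{1,M^{p'}\}$ and
$K'=(1+K)/2$. Choose $\eps\in(0,1]$ with $(1+\eps)e^{\pi^2\eps}\leq K'$. Apply
Proposition~\ref{two}(i) if $T\leq\eps/H$, and Proposition~\ref{two}(ii)
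otherwise. In both cases,
\begin{align}\label{large}
\|v(T)\|_p\leq K'e^{-\pi^2T}\|u_0\|_p+C_3\Phi(H),
\end{align}
where $C_3$ depends only on $p$ and $K$. For any $m\in(0,1]$ we have
$\Phi(H)\leq m^{-2}\Gamma_p(M)$ when $M\geq m$. It therefore remains to treat
$M\leq m$ for one $m\in(0,1]$ that depends only on $p$ and $K$.

\emph{Step 2: small $M$.} Now $H=\Phi(H)=1$. If $T>1$, Proposition~\ref{two}(ii)
bounds $\|v(1)\|_p$ by a constant depending only on $p$. For small $m$,
Proposition~\ref{pert}, started at time $1$, then gives
\begin{align}\label{late}
\|v(T)\|_p\leq C_4e^{-\pi^2T}+CM^2,\qquad T>1 .
\end{align}
Let $R=\max\{C_4,e^{\pi^2}C_3/(K-K')\}$. If $\|u_0\|_p\geq R$, then \eqref{large}
for $T\leq1$ and \eqref{late} for $T>1$ yield
\begin{align*}
\|v(T)\|_p\leq Ke^{-\pi^2T}\|u_0\|_p+C_KM^2 .
\end{align*}
If $\|u_0\|_p\leq R$, we require also $m\leq m_R$ and use Proposition~\ref{pert}
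with $\eps=K-1$. This gives the same bound with $K_R+K-1$ in place of $K$, and
the two constants coincide when $p=2$. Taking $K=2$ when $p>2$, we have proved
\eqref{est} for regular data.

\emph{Step 3: general data.} By cutting off and mollifying, choose
$u_{0,j}\in C_c^\infty(0,1)$ and $z_j\in C_c^\infty((0,1)\times(0,T))$ with
\begin{align}\label{approx}
\|u_{0,j}\|_p\leq\|u_0\|_p,\quad|z_j|_{p,T}\leq M,\quad
u_{0,j}\to u_0\text{ in }L^2,\quad z_j\to z\text{ in }L^8(0,T;L^2).
\end{align}
By Steps 1 and 2, the corresponding solutions $v_j$ are bounded in
$|\cdot|_{2,T}$. By Proposition~\ref{WP}(i), they converge in $C([0,T];L^2)$ to a
function $v$. This function solves \eqref{mild} on $(0,T)$ and is its only
solution with finite $|\cdot|_{2,T}$. Since $T$ is arbitrary, we obtain a unique
global solution. The norm $\|\cdot\|_p$ is lower semicontinuous under $L^2$
convergence, so \eqref{est} holds at $t=T$. Undoing the normalization gives the
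stated dependence on $\mu$ and $\nu$. Finally, $\|z(t)\|_p\leq M_p(t)$ at every
Lebesgue point of $\|z(\cdot)\|_p$, which gives \eqref{ISS}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{equiv}]
Suppose that the heat equation is ISS with gain $\gamma$. Taking $u_0=0$ shows
that every $\mathbf d\in\mathcal D$ is $p$-admissible, with
$M_p(t)\leq\gamma(|\mathbf d|_t)$. Then \eqref{ISS} is the required estimate.

Conversely, suppose that \eqref{B} is ISS with gain $\gamma$, and let $u\in X_p$
be a solution with $u_0=0$ that satisfies the ISS estimate. By the linear
argument used for \eqref{mild}, the function
\begin{align*}
z(t)=u(t)+\int_0^t\partial_xG_{t-s}*u^2(s)\dd s
\end{align*}
is the linear response to $\mathbf d$. By \eqref{decay},
\begin{align*}
M_p(t)\leq|u|_{p,t}+C|u|_{p,t}^2
\leq\gamma(|\mathbf d|_t)+C\gamma(|\mathbf d|_t)^2 .
\end{align*}
The solution of the heat equation with initial state $u_0$ is $G_t*u_0+z(t)$, so
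that equation is ISS.
\end{IEEEproof}

\begin{remark}
The same formula for $z$, with $G_t*u_0$ subtracted, shows that $p$-admissibility
is necessary for \eqref{B} to have a solution in $X_p$ for some
$u_0\in L^p(0,1)$. Thus the hypothesis of Theorem~\ref{main} cannot be weakened.
\end{remark}

\subsection{ISS w.r.t. unbounded and distributional disturbances}

Let $d=B'$ be the derivative of a continuous function $B$ with $B(0)=0$. It acts
on test functions through $\int_0^\infty d\,\psi\dd t=-\int_0^\infty B\psi'\dd t$.
Define
\begin{align*}
[d]_{\alpha,t}=\sup\frac{|B(b)-B(a)|}{(b-a)^\alpha},\qquad
[f]_{r,t}=\sup\Big(\int_a^b\|f(s)\|_1^r\dd s\Big)^{1/r},
\end{align*}
where both suprema are over $0\leq a<b\leq t$ with $b-a\leq1$.

\begin{corollary}\label{app}
Let $2\leq p<\infty$, $1-\frac1{2p}<\alpha\leq1$ and $\frac{2p}{p+1}<r<\infty$.
System \eqref{B} is ISS in $L^p$-norm, with decay rate $\mu\pi^2$, w.r.t. the
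class of disturbances for which the size
$|\mathbf d|_t=[d_0]_{\alpha,t}+[d_1]_{\alpha,t}+[f]_{r,t}$ is finite for all
$t$.
\end{corollary}

\begin{IEEEproof}
Rescaling time changes the sizes by bounded factors, so it suffices to show that
$M_p(t)\leq C_{\alpha,r}|\mathbf d|_t$ when $\mu=1$. By linearity we treat the
three disturbances separately.

For odd periodic $w$ we have $\|G_s*w\|_p\leq Cs^{-1/(2p')}e^{-s}\|w\|_1$. The
condition on $r$ means that $r'<2p'$. Hence Duhamel's formula and H\"older's
inequality on unit intervals bound the response to $f$ by $C_r[f]_{r,t}$.

The response to a smooth $d_0=B'$ is $\int_0^t\Pi(s)d_0(t-s)\dd s$, where
$\Pi(s)=2\pi\sum_{n\geq1}ne^{-n^2\pi^2s}\sin n\pi x$. The Hausdorff--Young
inequality gives $\|\partial_s^j\Pi(s)\|_p\leq Cs^{-j-1+1/(2p)}e^{-s}$ for
$j=0,1$. With $I(s)=B(t)-B(t-s)$, integration by parts yields
\begin{align*}
z(t)=\Pi(t)I(t)-\int_0^t\partial_s\Pi(s)I(s)\dd s,\qquad
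|I(s)|\leq[d_0]_{\alpha,t}(s^\alpha+s).
\end{align*}
Since $\alpha>1-\frac1{2p}$, we get $\|z(t)\|_p\leq C_\alpha[d_0]_{\alpha,t}$. A
general $B$ is locally a limit of smooth functions in $C^{\alpha_1}$, for
$1-\frac1{2p}<\alpha_1<\alpha$, so the formula and the bound extend to it. The
response to $d_1$ is obtained by reflection.
\end{IEEEproof}

\begin{remark}
Take $p=2$, so that $\alpha>3/4$ and $r>4/3$. By H\"older's inequality with
$\alpha=1-1/q$, Corollary~\ref{app} covers boundary disturbances that are
uniformly locally in $L^q$, $q>4$. It also gives new information for smooth
disturbances. For $d_1=A\sin\omega t$ one has
$[d_1]_{\alpha,t}\leq|A|(2/\omega)^{1-\alpha}$. If $d_0=0$ and $f=0$, then
$\limsup_{t\to\infty}\|u(t)\|_2$ tends to $0$ as $\omega\to\infty$, uniformly in
$u_0$, even when $A=\omega^a$ with $0<a<1/4$.
\end{remark}

\section{Optimality of the Gain}\label{S5}

\begin{IEEEproof}[Proof of Theorem~\ref{sharp} for $p<\infty$]
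Let $H\geq2$ and $0<h\leq1/H$. Fix a smooth nondecreasing $\chi$ with $\chi(0)=0$
and $\chi=1$ on $[1,\infty)$, and put
\begin{align*}
v(x)=-H\tanh(Hx)\,\chi\Big(\frac{1-x}h\Big).
\end{align*}
Then $v(0)=v(1)=0$ and
\begin{align*}
H^2\tanh^2(Hx)\leq H^2+v'(x)\leq CH/h ,
\end{align*}
with equality on the left for $x\leq1-h$. So $U=-\sqrt{H^2+v'}$ is smooth on
$[0,1]$ and equals $v$ on $[0,1-h]$. The function $Z=U-v$ is supported in
$[1-h,1]$ and satisfies $|Z|\leq C\sqrt{H/h}$.

Since $-U''+(U^2)'=-Z''$, the function $U$ is a stationary solution of \eqref{B}
with $f=-Z''$, $d_0=0$ and $d_1=Z(1)$. The linear response to this disturbance is
$Z-G_t*Z$, with $Z$ extended as an odd periodic function. Thus
\begin{align*}
M_p(t)\leq2\|Z\|_p\leq CH^{1/2}h^{1/p-1/2},\qquad
\|U\|_p\geq\int_0^1H\tanh(Hx)\dd x\geq H/2 .
\end{align*}
Letting $t\to\infty$ in \eqref{hyp} gives $\gamma(CH^{1/2}h^{1/p-1/2})\geq H/2$.
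If $p<2$, letting $h\to0$ leads to a contradiction. If $p\geq2$, the choice
$h=1/H$ gives $\gamma(CH^{1/p'})\geq H/2$ for all $H\geq2$, which is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{sharp} for $p=\infty$]
We glue the affine solutions $k^2y+k^4s$ of $F_s=F_y^2$ on nested regions of the
$(y,s)$-plane. Fix $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$. Let
$n\geq1$, $H=16^n$, $r_k=16^{-k}$, and
\begin{align*}
\xi_k=y+\big(k^2+(k-1)^2\big)s,\qquad
J_k=(2k-1)\,\xi_k\,\chi\Big(\frac{\xi_k}{kr_k}\Big)\chi\Big(\frac s{r_k}\Big),
\qquad F=\sum_{k=1}^nJ_k .
\end{align*}
The support of $J_k$ lies in $D_k=\{|s|\leq2r_k,\ |\xi_k|\leq2kr_k\}$, and
$D_1\subset\{|s|\leq\frac18,\ |y|\leq\frac14\}$. Since $\xi_{k+1}-\xi_k=4ks$, on
$D_{k+1}$ we have $|s|<r_k$ and $|\xi_k|\leq12kr_{k+1}<kr_k$. Hence
$D_{k+1}\subset D_k$, and $J_k=(2k-1)\xi_k$ near $D_{k+1}$. Note also that
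$\sum_{j\leq k}(2j-1)\xi_j=k^2y+k^4s$. In particular, $F_y(0,0)=n^2$.

Consider a point of $D_1$, and let $k\leq n$ be the largest index for which it
belongs to $D_k$. Near this point $F=(k-1)^2y+(k-1)^4s+J_k$, so
\begin{align*}
F_s-F_y^2=XJ_k-(\partial_yJ_k)^2,\qquad X=\partial_s-2(k-1)^2\partial_y .
\end{align*}
As $X\xi_k=2k-1$ and $Xs=1$, direct differentiation gives
\begin{align*}
|\partial_yJ_k|\leq Ck,\qquad|XJ_k|\leq Ck^2,\qquad
|\partial_y^2J_k|\leq C/r_k\leq CH .
\end{align*}
In particular, $F_y\geq k^2/2-C$ at this point. Outside $D_1$ we have $F=0$.
Hence there is an absolute constant $C_5$ such that, in the whole plane,
\begin{align*}
F_y\geq-C_5,\qquad\big|F_s+H^{-1}F_{yy}-F_y^2\big|\leq C_5(1+|F_y|).
\end{align*}
Let $Y=F_s+H^{-1}F_{yy}+C_5^2+C_5+1$. Then $Y\geq1$ and
\begin{align*}
|\sqrt Y-F_y|\leq\frac{|Y-F_y^2|}{\sqrt Y+|F_y|}+2C_5\leq C .
\end{align*}

Now substitute $y=x-\frac12$ and $s=H(1-t)$, and define
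\begin{align*}
v=HF_y,\qquad z=H(\sqrt Y-F_y).
\end{align*}
These functions are smooth, $|z|\leq CH$, and
\begin{align*}
\big((v+z)^2\big)_x=H^2Y_y=H^2F_{sy}+HF_{yyy}=-v_t+v_{xx}.
\end{align*}
Moreover, $v$ vanishes at $x=0,1$ and at $t=0$. So $v$ solves \eqref{v} with
$u_0=0$, and $v(\frac12,1)=Hn^2$.

Approximate $z$ by $z_j$ as in \eqref{approx}, with $T=1$, and let $v_j$ be the
solutions with data $(0,z_j)$. Then $u_j=v_j+z_j$ is a smooth solution of
\eqref{B} with $u_0=0$, $d_0=d_1=0$ and $f=\partial_tz_j-\partial_x^2z_j$. Its
linear response is $z_j$. By Step 3 in the proof of Theorem~\ref{main},
$u_j(\cdot,1)=v_j(\cdot,1)\to v(\cdot,1)$ in $L^2$. Therefore \eqref{hyp} gives
\begin{align*}
\gamma(C16^n)\geq\liminf_{j\to\infty}\|u_j(\cdot,1)\|_\infty\geq16^nn^2,
\qquad\forall n\geq1 .
\end{align*}
As $\gamma$ is increasing, $\gamma(r)\geq cr(1+\log r)^2$ for $r\geq C$.
\end{IEEEproof}

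\section{Concluding Remarks}\label{S6}

For $2\leq p\leq\infty$, global ISS in $L^p$-norm of Burgers' equation with
Dirichlet and in-domain disturbances has been reduced to a linear question. Every
bound on the response of the heat equation yields an ISS estimate for Burgers'
equation with the same decay rate. The cost of the nonlinearity is the function
$\Gamma_p$, whose growth at infinity is optimal, and no estimate of this form
holds below $p=2$. The examples in Section~\ref{S5} use in-domain disturbances,
so they leave open the optimal gain in terms of $M_p$ when $f=0$. The proofs also
rely on the quadratic flux and on one space dimension. Whether a similar
equivalence holds for other convex fluxes, or on multidimensional domains, is not
decided here.

\end{document}
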